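# The k-Point Ky Fan Minimax Inequality in Hilbert Space: Optimal Order and Computational Threshold

Claude

*Autonomous unpublished manuscript*

The concave-convex Ky Fan inequality is proved by finding a mixture of points and then using concavity to replace it by one point. We determine what mixtures of $k$ points can achieve for functions on a Hilbert ball whose subgradients on the diagonal form an $L$-Lipschitz field bounded by $1$. The extragradient method gives the inequality with an explicit error $h_k(L)$, of order $\min\{L/k,1/\sqrt k\}$. We prove that this is optimal up to an absolute factor $C$ in $L$. In infinite dimension, a $k$-point mixture with error $h_k(L/C)$ need not exist. In finite dimension it exists, but finding it is PPAD-hard for each fixed $k$ and rational $L$, the dimension being part of the input. When $L$ may be any constant, the threshold between polynomial time and PPAD-hardness is exactly $1/\sqrt k$.

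*Keywords:* Ky Fan's minimax inequality, inf-diagonal convexity, supinf-concavity, expected variational inequalities, Lipschitz retractions, PPAD.

*2020 Mathematics Subject Classification:* 49J35, 47H09, 68Q17, 90C33

## 1. Ky Fan minimax, mixed Ky Fan minimax

Let $X$ be a nonempty set and let $f:X\times X\to\mathbb R$ be bounded below on the diagonal. The *Ky Fan minimax inequality* for $f$ reads

$$\inf_{x\in X}f(x,x)\le\sup_{x\in X}\inf_{y\in X}f(x,y).\tag{KFI}$$

It can be weakened by allowing an average in place of the point $x$. A *$k$-mixture* $\mu$ consists of points $x_1,\dots,x_k\in X$, not necessarily distinct, and a vector $\mathbf s$ in the unit simplex $\Delta_k\subset\mathbb R^k$. Its *gap* is

$$\operatorname{gap}(\mu):=\inf_{x\in X}f(x,x)-\inf_{y\in X}\sum_{i=1}^k s_if(x_i,y).$$

Thus (KFI) says that, for every $\varepsilon>0$, some $1$-mixture has gap at most $\varepsilon$.

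Two results of different natures guarantee (KFI). The first is due to K. Fan [7], and has the strength of Brouwer's fixed point theorem.

**Theorem 1.1.** *If $X$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $f$ is upper semicontinuous on its first variable and quasi-convex on its second one, then* (KFI) *holds and the supremum is attained.*

For the second we need two notions. The function $f$ is *inf-diagonally convex* on its second variable if

$$m\ge1,\ \mathbf t\in\Delta_m,\ y_1,\dots,y_m\in X\quad\Rightarrow\quad\inf_{x\in X}f(x,x)\le\sup_{x\in X}\sum_{j=1}^m t_jf(x,y_j).$$

Given $\emptyset\ne Y\subset X$, the restriction $f_{|X\times Y}$ is *supinf-concave* on its first variable if, for every $k$ and every $k$-mixture,

$$\inf_{y\in Y}\sum_{i=1}^k s_if(x_i,y)\le\sup_{x\in X}\inf_{y\in Y}f(x,y).\tag{1}$$

M. Ruiz Galán proved the following in [19, Theorem 3.1].

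**Theorem 1.2.** *Let $X$ be a nonempty compact space and let $f$ be upper semicontinuous on its first variable and inf-diagonally convex on its second one. Assume that $f_{|X\times Y}$ is supinf-concave on its first variable for all nonempty finite sets $Y$ containing a fixed finite subset of $X$. Then* (KFI) *holds and the supremum is attained.*

The proof uses no fixed point theorem. Convex separation produces a mixture, and (1) turns it into a point. This suggests three questions. How much of (KFI) survives without compactness if (1) is assumed only for mixtures of $k$ points? Does regularity in the first variable help? And in finite dimension, where one point suffices by Theorem 1.1, how few points can be used before finding them is as hard as finding a Brouwer fixed point?

For $f(x,y)=\langle F(x),y-x\rangle$, mixtures of small gap have been studied as accuracy certificates [14], in calibrated forecasting [9], and as solutions of expected variational inequalities [21]. They can be computed in polynomial time when their size is not prescribed [21]. The gradient and extragradient methods [15, 12, 13] give $k$-mixtures with gaps of order $1/\sqrt k$ and $L/k$, respectively.

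The classical lower bounds for these rates [15, 16] restrict the number of *evaluations* of $F$. They do not restrict a method that makes many evaluations and then selects a few good points. Hardness results that depend on the size of a mixture are known for equilibria of several classes of games; see [8, 2, 1] and the recent work [22]. As far as we know, no such result matches the rates above for Lipschitz fields.

In this paper we answer the three questions on Hilbert balls, for functions with an $L$-Lipschitz field of diagonal subgradients bounded by $1$ (Definition 2.1). The answer is governed by

$$h_k(L):=\max_{0\le a\le1}\left(\frac a{\sqrt k}-\frac{a^2}{2L}\right)=\begin{cases}\dfrac L{2k},&\text{if }0<L\le\sqrt k,\\[2mm]\dfrac1{\sqrt k}-\dfrac1{2L},&\text{if }\sqrt k\le L\le\infty.\end{cases}$$

Section 2 shows, by an essentially known argument, that $2k$ evaluations give a $k$-mixture with gap at most $h_k(L)$. The main result, Theorem 4.1, is a converse. For an absolute constant $C$, the gap $h_k(L/C)$ can be unattainable in infinite dimension. In finite dimension, for fixed $k$ and rational $L$, attaining it is PPAD-hard and requires a number of evaluations superpolynomial in the dimension. All these statements come from one construction, given in Section 3.

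## 2. Diagonal subgradients and concavity of finite order

All Hilbert spaces are real. We write $|\cdot|$ for the norm, $B_H$ for the closed unit ball of $H$, and $B^d$ for that of the Euclidean space $\mathbb R^d$.

**Definition 2.1.** Let $X$ be a nonempty closed convex subset of $B_H$, and let $0<L\le\infty$. We say that $f$ is *$L$-regular* if there is an $L$-Lipschitz map $F:X\to B_H$ such that

$$x,y\in X\quad\Rightarrow\quad f(x,y)\ge f(x,x)+\langle F(x),y-x\rangle.$$

For $L=\infty$, no continuity is required of $F$. We say that $f$ is *$k$-supinf-concave* on its first variable if (1) holds for $Y=X$ and all $k$-mixtures.

For instance, $f$ is $L$-regular if it is convex and differentiable on its second variable and $x\mapsto\nabla_yf(x,x)$ is $L$-Lipschitz and bounded by $1$. Every $L$-regular function is inf-diagonally convex, as one sees by taking $x=\sum_jt_jy_j$.

The model case is $f_F(x,y):=\langle F(x),y-x\rangle$ on $X=B_H$. By the gap of a mixture *for $F$* we mean its gap for $f_F$, that is,

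$$\operatorname{gap}(\mu)=\sum_{i=1}^k s_i\langle F(x_i),x_i\rangle+\Big|\sum_{i=1}^k s_iF(x_i)\Big|.\tag{2}$$

The next lemma uses Korpelevich's method [12] and Nemirovski's analysis of it [13]. We allow two different step lengths so as to cover all values of $L$ at once.

**Lemma 2.2.** *If $f$ is $L$-regular and $k\ge1$, then there is a $k$-mixture with gap at most $h_k(L)$. It has equal weights and is obtained from at most $2k$ evaluations of $F$.*

**Proof.** Let $P$ be the metric projection onto $X$. Put $\beta:=1/L$, $\gamma:=\max\{\beta,1/\sqrt k\}$ and

$$z_1:=P(0),\qquad x_i:=P(z_i-\beta F(z_i)),\qquad z_{i+1}:=P(z_i-\gamma F(x_i)).$$

Recall that if $p=P(z-v)$ and $y\in X$, then

$$2\langle v,p-y\rangle\le|z-y|^2-|p-y|^2-|z-p|^2.\tag{3}$$

Fix $i$, and set $r:=|z_{i+1}-z_i|$ and $w:=z_i+(\beta/\gamma)(z_{i+1}-z_i)\in X$. If $\beta>0$, the Lipschitz condition gives

$$2\beta\langle F(x_i)-F(z_i),x_i-w\rangle\le|x_i-z_i|^2+|x_i-w|^2.$$

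Adding (3) with $z=z_i$, $v=\beta F(z_i)$ and $y=w$, we obtain

$$\langle F(x_i),x_i-w\rangle\le\frac{|z_i-w|^2}{2\beta}=\frac{\beta r^2}{2\gamma^2}.$$

The final bound also holds if $\beta=0$, since then $x_i=w$. Moreover,

$$\langle F(x_i),w-z_{i+1}\rangle\le\Big(1-\frac\beta\gamma\Big)r\le\Big(1-\frac\beta\gamma\Big)\Big(\frac\gamma2+\frac{r^2}{2\gamma}\Big),$$

and (3) gives, for all $y\in X$,

$$\langle F(x_i),z_{i+1}-y\rangle\le\frac{|z_i-y|^2-|z_{i+1}-y|^2-r^2}{2\gamma}.$$

When the last three inequalities are added, the terms in $r^2$ cancel. Averaging over $i$ and using $|z_1-y|\le|y|\le1$, we get

$$\frac1k\sum_{i=1}^k\langle F(x_i),x_i-y\rangle\le\frac1{2\gamma k}+\frac{\gamma-\beta}2=h_k(L).$$

The conclusion follows from Definition 2.1. □

Without continuity, optimality is easy. The following example is of the type used in [15].

**Example 2.3.** For $x\in B^d$ let $F(x):=e_j$, where $j$ is the first index of a largest coordinate of $x$. Then $\langle F(x),x\rangle\ge-1/\sqrt d$. A convex combination of $k$ nonnegative unit vectors has norm at least $1/\sqrt k$. By (2), every $k$-mixture has gap at least $1/\sqrt k-1/\sqrt d$. □

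By Theorem 1.1, no continuous field on $B^d$ has a positive lower bound of this kind. We shall nevertheless build a Lipschitz field which behaves like this one except at points that are hard to find. The difficulty is to do so with a Lipschitz constant of the optimal order.

## 3. A cascade of retractions

Let $J$ be $\{1,\dots,n\}$ or $\mathbb N$, and let $E:=\ell_2(J)$. Throughout this section we are given an $M$-Lipschitz map

$$\rho=(R,\nu):B_E\to E\oplus\mathbb R,\qquad|\rho(z)|=1\ \text{ for all }z,\qquad\rho(z)=(z,0)\ \text{ if }|z|=1.\tag{4}$$

If $\nu$ vanishes identically, $R$ is a retraction of the ball onto the sphere. In general, $\nu$ records where $R$ fails to be one.

We shall compose many maps derived from $\rho$, so we cannot afford to lose a fixed factor in each composition. To avoid this, we stretch $\rho$ over longer and longer logarithmic scales. For an integer $t\ge1$, put

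$$\psi_t(r):=\begin{cases}0,&\text{if }0\le r\le e^{t/8},\\ \dfrac8t\ln r-1,&\text{if }e^{t/8}\le r\le e^{t/4},\\ 1,&\text{if }r\ge e^{t/4},\end{cases}\qquad\Theta_t(z):=\psi_t(|z|)\frac z{|z|},$$

with $\Theta_t(0):=0$. For $z\in E$ and $a>0$, define

$$W_t(z,a):=aR\big(\Theta_t(z/a)\big),\qquad W_t(z,0):=0.$$

**Lemma 3.1.** *For all $z,z'\in E$ and $a,a'\ge0$:*

(i) $|W_t(z,a)|^2=a^2-a^2\nu(\Theta_t(z/a))^2$ *if $a>0$;*

(ii) $\langle W_t(z,a),z\rangle\ge-e^{t/4}a^2$;

(iii) $|W_t(z,a)-W_t(z',a)|\le8Me^{-t/8}|z-z'|$;

(iv) $|W_t(z,a)-W_t(z,a')|\le(1+64M^2/t^2)^{1/2}\,|a-a'|$.

**Proof.** Assertion (i) follows from $|\rho|=1$. It shows that $|W_t(z,a)|\le a$, so we may assume $a,a'>0$.

If $|z|\ge e^{t/4}a$, then $W_t(z,a)=az/|z|$ and the left side of (ii) is positive. Otherwise it is at least $-a|z|\ge-e^{t/4}a^2$.

For the remaining assertions we use the identity

$$|\alpha p-\alpha'p'|^2=(\alpha-\alpha')^2+\alpha\alpha'|p-p'|^2\qquad(|p|=|p'|=1).\tag{5}$$

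The function $\psi_t$ vanishes at $0$ and is $8e^{-t/8}$-Lipschitz. By (5), $\Theta_t$ has the same Lipschitz constant, which gives (iii).

Finally, let $p:=\rho(\Theta_t(z/a))$ and $p':=\rho(\Theta_t(z/a'))$. These are unit vectors, and

$$|p-p'|\le M\,\big|\psi_t(|z|/a)-\psi_t(|z|/a')\big|\le\frac{8M}t\,|\ln a-\ln a'|.$$

Since $\sqrt{aa'}\,|\ln a-\ln a'|\le|a-a'|$, identity (5) yields

$$|ap-a'p'|^2\le(1+64M^2/t^2)(a-a')^2.$$

Projecting onto $E$ proves (iv). □

The essential point is that the constants in (iv) have a convergent product, while those in (iii) have a convergent sum.

Define Hilbert spaces by $H_0:=\mathbb R$ and $H_t:=\ell_2(J;H_{t-1}\oplus H_{t-1})$, and write the elements of $H_t$ as $x=(x_j',x_j'')_{j\in J}$. Each $H_t$ is an $\ell_2$-space with a natural basis, and has dimension $(2n)^t$ when $J$ has $n$ elements.

We define $U_t:H_t\times[0,\infty)\to H_t$ recursively. Put $U_0(x,a):=a$ and, for $t\ge1$,

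$$z:=\big(|x_j''|-|x_j'|\big)_{j\in J},\qquad w:=W_t(z,a),\qquad U_t(x,a):=\big(U_{t-1}(x_j',w_j^+),\,U_{t-1}(x_j'',w_j^-)\big)_{j\in J}.\tag{6}$$

Here $w_j^+$ and $w_j^-$ are the positive and negative parts of $w_j$. Thus the amplitude $a$ is divided among the blocks, and only one block of each pair receives any. When $|z|$ is large, the block chosen is the one where $x$ is smaller.

Unfolding (6) produces a tree whose *nodes* are the evaluations of maps $W_{t'}(\zeta,\alpha)$ with $1\le t'\le t$. We call $\alpha$ the *amplitude* of the node and, if $\alpha>0$, we call $\Theta_{t'}(\zeta/\alpha)\in B_E$ its *test point*. When $J$ has $n$ elements, there are at most $(2n)^t$ nodes.

**Proposition 3.2.** *There is an integer $\Lambda\ge1$, depending only on $M$, such that for all $t\ge0$, $a\ge0$ and $x,\tilde x\in H_t$:*

(i) *the coordinates of $U_t(x,a)$ are nonnegative, and*
$$a^2-|U_t(x,a)|^2=\sum\alpha^2\nu(q)^2,$$
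*where the sum runs over the nodes with amplitude $\alpha>0$, and $q$ is the test point of the node;*

(ii) $\langle U_t(x,a),x\rangle\ge-2^{-t/2}a|x|-7a^2$;

(iii) $|U_t(x,a)-U_t(\tilde x,a)|\le\Lambda|x-\tilde x|$.

**Proof.** Assertion (i) follows by induction from Lemma 3.1(i), because $\sum_j\big((w_j^+)^2+(w_j^-)^2\big)=|w|^2$. This induction also shows that $U_t$ takes its values in $H_t$.

We prove (ii) with $7$ replaced by

$$K_t:=\sum_{i=1}^t2^{-(i+1)/2}e^{i/4}<7.$$

The case $t=0$ is clear. For $t\ge1$, the induction hypothesis and $|w|\le a$ give

$$-\langle U_t(x,a),x\rangle\le2^{-(t-1)/2}\sum_j\big(w_j^+|x_j'|+w_j^-|x_j''|\big)+K_{t-1}a^2.$$

By the Cauchy–Schwarz inequality and Lemma 3.1(ii),

$$\sum_j\big(w_j^+|x_j'|+w_j^-|x_j''|\big)=\sum_j|w_j|\,\frac{|x_j'|+|x_j''|}2-\frac{\langle w,z\rangle}2\le\frac{a|x|}{\sqrt2}+\frac{e^{t/4}a^2}2.$$

This completes the induction.

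For (iii), we show that

$$|U_t(x,a)-U_t(\tilde x,\tilde a)|\le A_t|a-\tilde a|+D_t|x-\tilde x|,\tag{7}$$

where $A_0:=1$, $D_0:=0$ and

$$A_t:=A_{t-1}(1+64M^2/t^2)^{1/2},\qquad D_t:=D_{t-1}+8\sqrt2\,Me^{-t/8}A_{t-1}.$$

Again the case $t=0$ is clear. Let $\tilde z$ and $\tilde w$ correspond to $(\tilde x,\tilde a)$ in (6). Then $|z-\tilde z|\le\sqrt2\,|x-\tilde x|$ and

$$(w_j^+-\tilde w_j^+)^2+(w_j^--\tilde w_j^-)^2\le(w_j-\tilde w_j)^2.$$

The induction hypothesis and Minkowski's inequality bound the left side of (7) by

$$A_{t-1}|w-\tilde w|+D_{t-1}|x-\tilde x|.$$

Now (7) follows from Lemma 3.1(iii) and (iv). Since $A_t\le\exp\big(32M^2\sum_{i\ge1}i^{-2}\big)$, the sequence $(D_t)$ is bounded by a constant that depends only on $M$. □

## 4. The k-point Ky Fan inequality

We first fix the computational terminology. As in [6], a family of maps $F_I$, indexed by binary strings $I$, is *polynomially computable* if $F_I(x)$ can be approximated within $2^{-b}$ in time polynomial in $b$ and in the lengths of $I$ and of the rational point $x$. The dimension is polynomial in the length of $I$. A search problem is *PPAD-hard* if the search for approximate Brouwer fixed points, which is complete for the class PPAD [17], reduces to it in polynomial time. In the *oracle model*, the map is accessible only through evaluations, and nothing else is counted.

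Put $Q_n:=[0,n^{-1/2}]^n\subset B^n$. We use two published results.

**(A)** (Benyamini and Sternfeld [4].) There is a Lipschitz retraction of the unit ball of $\ell_2$ onto its sphere.

**(B)** (Rubinstein [18, Section 4], building on [11]; see also [3].) There are absolute constants $\lambda,c>0$ and $0<\delta\le1$ with the following properties. For a polynomially computable family of maps $g_I:Q_n\to Q_n$, $\lambda$-Lipschitz in the Euclidean norm, it is PPAD-hard to find $q$ with $|g_I(q)-q|\le\delta$. In the oracle model, for large $n$, a deterministic algorithm that finds such a point for every $\lambda$-Lipschitz map $g:Q_n\to Q_n$ needs at least $2^{cn}$ evaluations in the worst case.

In [18] the cube has constant side and the norm is normalized, which is the same statement after rescaling.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Fix $k\ge1$ and $0<L<\infty$, and put*

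$$\varepsilon:=h_k(L/C),\qquad T:=\big\lceil\log_2\big(1024\max\{k,L^2\}\big)\big\rceil.$$

(i) *If $H$ is an infinite dimensional Hilbert space, there is an $L$-Lipschitz map $F:B_H\to B_H$ for which every $k$-mixture has gap greater than $\varepsilon$.*

(ii) *If $L$ is rational, there is a polynomially computable family of $L$-Lipschitz maps $F_I:B^d\to B^d$, with $d$ depending on $I$, for which finding a $k$-mixture with gap at most $\varepsilon$ is PPAD-hard.*

(iii) *In the oracle model, for $d$ large in terms of $k$ and $L$, a deterministic algorithm that finds such a mixture for every $L$-Lipschitz map $F:B^d\to B^d$ needs at least $2^{c'd^{1/T}}$ evaluations in the worst case. Here $c'>0$ is absolute.*

**Proof.** We first produce two kinds of maps satisfying (4). For $J=\mathbb N$, we take as $R$ the retraction in (A), and $\nu:=0$.

For $J=\{1,\dots,n\}$, let $g:Q_n\to Q_n$ be $\lambda$-Lipschitz and let $P$ be the projection onto $Q_n$. Define

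$$V(z):=3z-\chi(|z|)\,g(P(3z)),\qquad\chi(r):=\min\{1,(3-3r)^+\}.\tag{8}$$

Then $V$ is $(6+3\lambda)$-Lipschitz, $V(z)=3z$ for $|z|\ge1$, and $|V(z)|\ge1$ for $|z|\ge2/3$. Since $P$ is nonexpansive and fixes the values of $g$,

$$|V(z)|<\delta/2\quad\Rightarrow\quad|g(P(3z))-P(3z)|<\delta/2.\tag{9}$$

The vector $\big(V(z),(\delta/2-|V(z)|)^+\big)$ has norm at least $\delta/4$. Let $\rho(z)$ be its normalization. Then $\rho$ satisfies (4) with a Lipschitz constant depending only on $\lambda$ and $\delta$, and $\nu(z)\ne0$ implies $|V(z)|<\delta/2$.

Let $M$ be an absolute Lipschitz constant valid for both kinds of maps, and let $\Lambda$ be given by Proposition 3.2. Put

$$C:=16\Lambda,\qquad a:=\min\Big\{1,\frac L{C\sqrt k}\Big\},\qquad\eta:=\frac{\Lambda a^2}{2L}.$$

This $a$ is the maximizer in the definition of $h_k(L/C)$, so

$$\varepsilon=\frac a{\sqrt k}-16\eta.$$

On the unit ball of $H_T$, define

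$$F(x):=U_T\Big(\frac L\Lambda x,\,a\Big).$$

By Proposition 3.2, $F$ is $L$-Lipschitz, has nonnegative coordinates, and satisfies $|F|\le a\le1$. The choice of $T$ ensures that

$$2^{-T/2}\le\min\Big\{\frac\Lambda{2L},\frac1{32\sqrt k}\Big\}=\frac{\Lambda a}{2L}.$$

Hence Proposition 3.2(ii) gives, for $|x|\le1$,

$$\langle F(x),x\rangle\ge-2^{-T/2}a-\frac{7\Lambda a^2}L\ge-15\eta.$$

Now let $\mu$ be a $k$-mixture and let $m:=\min_i|F(x_i)|$. The vectors $F(x_i)$ have nonnegative inner products with one another, so

$$\Big|\sum_is_iF(x_i)\Big|^2\ge m^2\sum_is_i^2\ge\frac{m^2}k.$$

In view of (2), we arrive at

$$\operatorname{gap}(\mu)\ge\frac m{\sqrt k}-15\eta=\varepsilon+\eta-\frac{a-m}{\sqrt k}.\tag{10}$$

*Proof of* (i). Take $J=\mathbb N$. Since $\nu=0$, Proposition 3.2(i) gives $m=a$, and (10) gives $\operatorname{gap}(\mu)>\varepsilon$. The space $H_T$ is isometric to $\ell_2$. For a general $H$, identify $H_T$ with a closed subspace and compose $F$ with the orthogonal projection onto it. By (2), the gap of a mixture equals that of its projection.

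*Proof of* (ii). Take $g=g_I$ from (B), so that $d=(2n)^T$ is polynomial in $n$. The family $F_I$ is polynomially computable. Indeed, the tree has at most $d$ nodes and constant depth, and each $W_t$ is Lipschitz in both arguments. To evaluate $W_t(\zeta,\alpha)$ within $2^{-b}$, we return $0$ if $\alpha$ is negligible at this precision. Otherwise we approximate norms, quotients, a logarithm and one value of $g_I$, using polynomially many bits.

Suppose that $\operatorname{gap}(\mu)\le\varepsilon$. By (10), some $x_i$ satisfies $|F(x_i)|\le a-\eta$, and therefore $a^2-|F(x_i)|^2\ge\eta^2$. By Proposition 3.2(i), one of the nodes in the evaluation of $F(x_i)$ has amplitude $\alpha$ and test point $q$ with

$$\alpha^2\nu(q)^2\ge\eta^2/d.$$

In particular $\alpha\ge\eta/\sqrt d$ and $\nu(q)\ne0$. By (9), $g_I$ moves $P(3q)$ by less than $\delta/2$.

Such a point can be recovered in polynomial time. We approximate the amplitudes of all of the at most $kd$ nodes, and discard those whose computed amplitude is below $\eta/(2\sqrt d)$. For each remaining node we approximate $P(3q)$ and its displacement under $g_I$. With polynomially many bits, some computed displacement is at most $3\delta/4$, and every candidate that passes this test has true displacement at most $\delta$. This solves the problem in (B).

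*Proof of* (iii). Put $n:=\lfloor d^{1/T}/2\rfloor$ and embed $H_T$ in $\mathbb R^d$ as in the proof of (i). One evaluation of $F$ requires at most $d$ evaluations of $g$. The recovery just described requires at most $2kd$ more. An algorithm that evaluates $F$ at most $N$ times therefore satisfies $(N+2k)d\ge2^{cn}$, by (B). For large $d$, this gives the claim with $c':=c/4$. □

The first consequence measures the role of the concavity assumption in the concave-convex inequality. Its positive part needs neither compactness nor, when $L=\infty$, any semicontinuity.

**Corollary 4.2.** *If $f$ is $L$-regular and $k$-supinf-concave on its first variable, then*

$$\inf_{x\in X}f(x,x)\le\sup_{x\in X}\inf_{y\in X}f(x,y)+h_k(L).$$

*Conversely, let $L<\infty$ and let $X$ be the unit ball of an infinite dimensional Hilbert space. Then there is such a function, convex on its second variable, for which*

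$$\inf_{x\in X}f(x,x)=\sup_{x\in X}\inf_{y\in X}f(x,y)+h_k(L/C).$$

**Proof.** The inequality follows from Lemma 2.2 and (1).

For the converse, take $F$ and $\varepsilon$ from Theorem 4.1(i), and put $f:=\max\{f_F,-\varepsilon\}$. This function vanishes on the diagonal, is $L$-regular, and is convex on its second variable.

Fix $x_1,\dots,x_k\in X$. Every choice of weights has gap greater than $\varepsilon$ for $F$. Sion's minimax theorem [20], applied on $\Delta_k$ and the weakly compact ball, yields $y\in X$ with $f_F(x_i,y)\le-\varepsilon$ for all $i$. Hence $\inf_y\sum_is_if(x_i,y)=-\varepsilon$ for every $k$-mixture, including those concentrated at one point. Both assertions about $f$ follow. □

In finite dimension, Lemma 2.2 and Theorem 4.1 locate the boundary between polynomial time and Brouwer's theorem. For fixed $k$ and rational $L$, the iteration of Lemma 2.2 on $B^d$ is a fixed composition of Lipschitz maps. Rounding it therefore gives any fixed gap greater than $h_k(L)$ in polynomial time. For instance, if $L=1$, then every gap above $1/(2k)$ is tractable, whereas the gap $1/(2Ck)$ is PPAD-hard.

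When $L$ may be any constant, the loss of the factor $C$ disappears.

**Corollary 4.3.** *Fix $k\ge1$ and a rational $\varepsilon>0$. Consider the problem of finding a $k$-mixture with gap at most $\varepsilon$, for a polynomially computable family of maps $F_I:B^d\to B^d$ with a common Lipschitz constant.*

(i) *If $k\varepsilon^2\ge1$, it is solvable in polynomial time for every such family.*

(ii) *If $k\varepsilon^2<1$, it is PPAD-hard for some such family.*

**Proof.** For finite $L$ we have $h_k(L)<1/\sqrt k$, which gives (i). As $L\to\infty$ we have $h_k(L/C)\to1/\sqrt k$, so (ii) follows from Theorem 4.1(ii). □

So far $k$ has been fixed and the dimension large. We finish with the case in which they are comparable. For a polynomially computable family of fields on $B^d$, a mixture of gap $\varepsilon$ can be found in time polynomial in the input and in $\log(1/\varepsilon)$ [21]. Its size can then be reduced to $d+1$ by linear programming: one minimizes the first sum in (2) while keeping $\sum_is_iF(x_i)$ fixed.

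Half as many points are already hard to find, provided that exponentially large Lipschitz constants are allowed. To see this we use the planar counterpart of (B), obtained by interpolation from the theorem of Chen and Deng [5].

**(C)** There are a polynomially computable family of maps $g_I:Q_2\to Q_2$ and a polynomial $\pi$ such that $g_I$ is $2^{\pi(|I|)}$-Lipschitz and finding a point moved by at most $\delta:=2^{-\pi(|I|)}$ is PPAD-hard.

The proof below makes it hard to find a point where three labels meet. Hardness of that kind was established for Sperner colourings by Gao, Roghani, Rubinstein and Saberi [10]; we give a direct argument in the form we need.

**Proposition 4.4.** *There is a polynomially computable family of maps $F_{I,d}:B^d\to B^d$, with $d\ge2$ written in unary and Lipschitz constants at most $2^{\operatorname{poly}(|I|,d)}$, for which finding a $\lfloor d/2\rfloor$-mixture with gap at most $1/(2d)$ is PPAD-hard. This holds for every fixed $d$, and also when $d$ grows polynomially with $|I|$.*

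**Proof.** Form $V$ from $g_I$ in (C) by (8), and put $G:=V/3$. Then $|G(z)-z|\le1/3$ on $\mathbb R^2$, and (9) holds.

Let $v_0,\dots,v_d\in\mathbb R^d$ be unit vectors with $\langle v_i,v_j\rangle=-1/d$ for $i\ne j$. Their sum is zero. Number the triples of indices by $t=1,\dots,N$. Let $\Pi_t$ be the orthogonal projection onto the plane spanned by the differences of the vectors in the $t$-th triple, and identify this plane isometrically with $\mathbb R^2$. Set

$$r_t:=\frac1{10d}\Big(\frac\delta{24}\Big)^{t-1},\qquad\Phi_t(x):=x-\Pi_tx+r_tG(\Pi_tx/r_t),\qquad\Phi:=\Phi_N\circ\dots\circ\Phi_1.$$

Each $\Phi_t$ moves points by at most $r_t/3$, so $|\Phi(x)-x|\le r_1$. Let $p(x)$ be the probability vector with coordinates proportional to

$$\Big(r_{N+1}+\langle v_j,\Phi(x)\rangle-\max_l\langle v_l,\Phi(x)\rangle\Big)^+,\qquad j=0,\dots,d,$$

and put $F(x):=\sum_jp_j(x)v_j$. The number $N$ is less than $(d+1)^3$, and the normalizing sum is at least $r_{N+1}$. This gives the stated computability and Lipschitz bounds. Since the maximum above is nonnegative,

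$$\langle F(x),x\rangle\ge-r_{N+1}-r_1\ge-\frac1{5d}.$$

Suppose that, in a $\lfloor d/2\rfloor$-mixture, each $p(x_i)$ has at most two positive coordinates. Then some index $j$ is never used, so $\langle F(x_i),v_j\rangle=-1/d$ for all $i$. Taking $y=v_j$ shows that the gap is at least $4/(5d)$.

A mixture with gap at most $1/(2d)$ therefore contains a point $x$ at which $p(x)$ is positive on some triple $t$. The three corresponding numbers $\langle v_j,\Phi(x)\rangle$ differ by at most $r_{N+1}$. The three vectors form an equilateral triangle of width greater than $1$ in every direction of its plane. Hence $|\Pi_t\Phi(x)|\le r_{N+1}$.

The maps after $\Phi_t$ move points by at most $r_{t+1}$ in total. Thus, for $z:=r_t^{-1}\Pi_t(\Phi_{t-1}\circ\dots\circ\Phi_1)(x)$,

$$|V(z)|=3|G(z)|\le\frac{6r_{t+1}}{r_t}=\frac\delta4.$$

By (9), $g_I$ moves $P(3z)$ by less than $\delta/2$. Approximating and testing these candidates, for all points of the mixture and all $t$, solves the problem in (C) in polynomial time. □

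Let us point out what is not settled here. We have not determined the best constant $C$ in Theorem 4.1. Its reduction produces dimension $(2n)^T$, which is why $k$ and $L$ are fixed there. Finally, in prescribed dimension, Proposition 4.4 locates the least tractable size of a mixture only between $d/2$ and $d+1$.
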